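# SIMPLIFYING THE RECOVERY PROOF IN CLUSTERED FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clustered federated learning (CFL) must find out which clients belong together while it trains their models. The algorithm `PCR-CFL` (Anonymous, 2026) does so by comparing the responses of the clients to shared probe models. Its main theorem states that, from any initialization, the probability of a wrong partition decays exponentially in the number of probes. We give a short, self-contained proof under the same hypotheses, with the same exponent and a smaller prefactor. To each pair of clients we attach one product of affine factors. The product has mean at most one, and the arithmetic–geometric mean inequality makes it exponentially large whenever the pair is misjudged. The proof uses no martingale differences, moment generating functions, or Hoeffding's lemma, and a rank count replaces the computation of the spectral embedding. The same product shows that permanent recovery needs no additional probes. The two model-convergence theorems then follow in a few lines.

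## 1 INTRODUCTION

Federated learning trains models on data that stay with the clients (McMahan et al., 2017). When the clients face different tasks, CFL divides them into groups and fits one model per group (Ghosh et al., 2020). The models and the groups influence each other, so an early assignment error can persist.

Anonymous (2026) proposed `PCR-CFL` to remove such errors. At regular intervals, all clients adapt a common probe model. The server links two clients if the average squared distance between their responses is below a threshold, and clusters the resulting graph spectrally. Theorem 4.2 of that paper shows that this recovers the true partition with high probability. The proof centers the distances at their random conditional means and bounds a moment generating function through the conditional Hoeffding lemma. It optimizes both tails and transfers the deviation bound back to the threshold. Finally, it classifies the orthonormal bases of the Laplacian kernel in order to compute all spectral distances.

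These steps establish more than the algorithm uses. The server only needs each average to lie on the correct side of one threshold, and it only needs to tell equal spectral rows from unequal ones. We therefore ask: *Can these two facts be proved directly, with no loss in the theorem?* We show that they can. The first follows from one explicit bet per pair of clients, and the second from linear independence. The complete proof occupies Appendices A.1 and A.2.

## 2 RELATED WORKS

Recovery guarantees in CFL depend on the clustering signal. `IFCA` (Ghosh et al., 2020) compares losses and needs a warm start. The first stage of `SR-FCA` (Vardhan et al., 2024) thresholds the distances between locally trained models once. `CFL-GP` (Kim et al., 2024) accumulates gradients at shared models and takes the number of clusters as input. Sinha & Chatterjee (2026) study recovery through routing in a two-group linear model. These results concern other algorithms, and the only earlier proof we know for `PCR-CFL` is that of Anonymous (2026). We keep its outline, which passes from responses to the graph and then to the partition. We also keep, and reprove, its estimate of the mean response distances. The simplification lies in the steps after that estimate.

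The tools we substitute are classical. The relative-entropy tail bound for bounded variables is due to Hoeffding (1963). Bounding a probability by a gambler's fortune goes back to Ville (1939), and our bet is that of Kelly (1956). Waudby-Smith & Ramdas (2020) and Orabona & Jun (2021) use products of affine factors to estimate bounded means, and our lower bound on the product is the concavity argument in Proposition 1 of the latter. The description of the Laplacian kernel is standard (von Luxburg, 2007), as is weighted telescoping for diminishing learning rates (Lacoste-Julien et al., 2012). We claim none of these devices as new, and we prove the instances we need.

## 3 PRELIMINARIES

We use the setting of Anonymous (2026). Models lie in a closed convex set $\mathcal W\subseteq\mathbb R^d$ of diameter $R\in(0,\infty)$, with Euclidean projection $\Pi_{\mathcal W}$. Client $i\in[N]$ has a differentiable risk $f_i$, a minimizer $\boldsymbol w_i^\star$ over $\mathcal W$, and a weight $p_i>0$, where $\sum_ip_i=1$. The true clusters $\mathcal C_1^\star,\dots,\mathcal C_{K^\star}^\star$ partition $[N]$, and $z_i^\star$ is the label of client $i$. Cluster $k$ has mass $P_k:=\sum_{i\in\mathcal C_k^\star}p_i$ and risk $F_k:=\sum_{i\in\mathcal C_k^\star}(p_i/P_k)f_i$, minimized over $\mathcal W$ at $\boldsymbol\theta_k^\star$. The following assumptions hold for all $i\in[N]$ and $\boldsymbol u,\boldsymbol v\in\mathcal W$, with $0<\mu\le L$.

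**Assumption 3.1 (Smoothness).** $\|\nabla f_i(\boldsymbol u)-\nabla f_i(\boldsymbol v)\|\le L\|\boldsymbol u-\boldsymbol v\|$.

**Assumption 3.2 (Strong Convexity).** $f_i(\boldsymbol v)\ge f_i(\boldsymbol u)+\langle\nabla f_i(\boldsymbol u),\boldsymbol v-\boldsymbol u\rangle+\frac\mu2\|\boldsymbol v-\boldsymbol u\|^2$.

**Assumption 3.3 (Stochastic Gradients).** Let $\boldsymbol w\in\mathcal W$ be determined by the past, and let $\xi$ be a fresh sample of client $i$. Given the past, $\mathbf g_i(\boldsymbol w;\xi)-\nabla f_i(\boldsymbol w)$ has mean zero and mean squared norm at most $\sigma^2$.

## 4 OUR WORK

Each probe model depends on the earlier probes, so the successive distances between two clients are dependent. A small example shows how a bet handles this dependence.

**Example of a Pairwise Bet.** Suppose each distance is $0$ or $1$, and equals $1$ with probability at most $1/4$ whatever the past. A gambler starts with one unit. The fortune is multiplied by $2$ after each $1$ and by $2/3$ after each $0$, so its mean never exceeds one. If the average of $r$ distances is at least $1/2$, the fortune is at least $(4/3)^{r/2}$. This event therefore has probability at most $(3/4)^{r/2}$. For distances in $[0,1]$, we interpolate the two multipliers linearly. The conclusion is unchanged, because an arithmetic mean is at least the corresponding geometric mean.

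### 4.1 A Strategy for Proving Cluster Recovery

We first recall `PCR-CFL`. It starts from any partition and any cluster models in $\mathcal W$. At round $t$ it holds $K_t$ clusters, labels $z_i^t$, and models $\boldsymbol\theta_k^t$. It computes
$$\widetilde{\boldsymbol\theta}_k^{t+1}=\Pi_{\mathcal W}(\boldsymbol\theta_k^t-\eta_t\mathbf g_k^t),$$
where $\mathbf g_k^t$ is the $p_i$-weighted average of the members' stochastic gradients at $\boldsymbol\theta_k^t$. These models and the current partition pass to round $t+1$, unless $t+1=t_r:=rH$ for an integer $r\ge1$. In that case the server performs probe $r$.

1. **Responses.** One of the updated cluster models, chosen cyclically, is sent to all clients. From it, client $i$ takes $E$ projected stochastic gradient steps with learning rate $\alpha$ and minibatch size $B$, and returns $\widetilde{\boldsymbol\phi}_i^r\in\mathcal W$.

2. **Graph.** The server forms
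$$d_{i,j}(r):=\frac1r\sum_{u=1}^r\|\widetilde{\boldsymbol\phi}_i^u-\widetilde{\boldsymbol\phi}_j^u\|^2,\qquad (\boldsymbol W_r)_{ij}:=\frac1N\mathbf 1\{i\ne j,\ d_{i,j}(r)<h^2\}.$$
It sets $\boldsymbol L_r:=\boldsymbol I-\boldsymbol D_r^{-1/2}\boldsymbol W_r\boldsymbol D_r^{-1/2}$, where $\boldsymbol D_r$ is the diagonal matrix of row sums and $0^{-1/2}$ is read as $0$.

3. **Number of clusters.** If $\lambda_1\le\dots\le\lambda_N$ are the eigenvalues of $\boldsymbol L_r$, then $K_{t_r}$ is the index $k<N$ that maximizes $\lambda_{k+1}-\lambda_k$.

4. **Partition.** The columns of $\boldsymbol V$ are orthonormal eigenvectors for the $K_{t_r}$ smallest eigenvalues. Client $i$ is placed at $\boldsymbol v_i$, the $i$-th row of $\boldsymbol V$, normalized if it is nonzero. Starting with client $1$, the server picks $K_{t_r}$ distinct representatives, each farthest from the set already picked. Each representative starts a cluster, and every other client joins its nearest representative.

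5. **Models.** A new cluster receives the average of the old clusters' updated models, weighted by the client mass it shares with each.

Call a pair $i\ne j$ *misjudged at probe $r$* if either $z_i^\star=z_j^\star$ and $d_{i,j}(r)\ge h^2$, or $z_i^\star\ne z_j^\star$ and $d_{i,j}(r)<h^2$. A given pair can be misjudged in only one direction, so we bet on that direction. One formula covers both kinds of pair. The table lists what changes from the original analysis.

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Dependence between probes | Martingale differences and the conditional Hoeffding lemma | A product of affine factors |
| Error probability of a pair | Optimized exponential moment, two tails, transfer to the threshold | AM–GM and Markov's inequality at the threshold |
| Spectral assignment | Classification of kernel bases and exact distances | A rank count |
| Permanent recovery | A further union bound over probes | The same product, stopped |
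| Diminishing learning rate | A separate lemma on recursions | A telescoping sum |

### 4.2 Theoretical Analysis

**Definition 4.1 (Separable Cluster Structure).** Every true cluster has at least two clients. There are $\epsilon\ge0$, $\Delta>0$, and centers $\boldsymbol c_k^\star$ such that $\|\boldsymbol w_i^\star-\boldsymbol c_k^\star\|\le\epsilon$ for $i\in\mathcal C_k^\star$ and $\|\boldsymbol c_k^\star-\boldsymbol c_\ell^\star\|\ge\Delta$ for $k\ne\ell$.

If $K_t=K^\star$, the clustering and model errors are
$$e_t^{\mathrm c}:=\min_\pi\sum_ip_i\mathbf 1\{z_i^t\ne\pi(z_i^\star)\},\qquad e_t^{\mathrm m}:=\sum_kP_k\|\boldsymbol\theta_{\pi_t(k)}^t-\boldsymbol\theta_k^\star\|^2,$$
where $\pi$ ranges over the permutations of $[K^\star]$ and $\pi_t$ is a minimizer. Otherwise $e_t^{\mathrm c}:=1$ and $e_t^{\mathrm m}:=R^2$. Exact recovery is the event $\mathcal E_t:=\{e_t^{\mathrm c}=0\}$.

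The three theorems share the following **standing conditions**, which are those of the original paper. Assumptions 3.1–3.3 and Definition 4.1 hold, the probe samples are drawn independently, $0<\alpha\le\mu/L^2$, and
$$2(\epsilon+r_{\mathrm p})<h<\Delta-2(\epsilon+r_{\mathrm p}),\qquad\text{where } r_{\mathrm p}:=\Big(e^{-\mu\alpha E}R^2+\frac{\alpha\sigma^2}{B\mu}\Big)^{1/2}.$$
Such an $h$ exists exactly when $\Delta>4(\epsilon+r_{\mathrm p})$. We write $r(t):=\lfloor t/H\rfloor$ and
$$\kappa_h:=\min\{h^2-(2\epsilon+2r_{\mathrm p})^2,\ (\Delta-2\epsilon-2r_{\mathrm p})^2-h^2\},\qquad\beta:=e^{-2\kappa_h^2/R^4}.$$

**Theorem 4.2 (Cluster Structure Recovery).** *Under the standing conditions, for every initialization and every $r\ge1$,*
$$\Pr(\mathcal E_{t_r})\ge1-\binom N2e^{-2r\kappa_h^2/R^4}.\tag{1}$$
*In particular, for $\delta\in(0,1)$, we have $\Pr(\mathcal E_t)\ge1-\delta$ at every round $t\ge Hr_\delta$, where*
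$$r_\delta:=\max\Big\{1,\Big\lceil\frac{R^4}{2\kappa_h^2}\log\frac{2N^2}\delta\Big\rceil\Big\}.$$

The proof is in Appendix A.2. This is the main theorem of Anonymous (2026), with $\binom N2$ in place of $2N^2$. We next record its consequences for the cluster models.

**Theorem 4.3 (Constant Learning Rate).** *Under the standing conditions, let $\eta_t=\eta\in(0,\mu/L^2]$ and $\rho:=1-\mu\eta$. For every $t\ge1$, we have $\mathbb E[e_t^{\mathrm c}]\le\min\{1,\binom N2\beta^{r(t)}\}$ and*
$$\mathbb E[e_t^{\mathrm m}]\le\rho^tR^2+\frac{\eta\sigma^2}\mu(1-\rho^t)+N^2R^2\sum_{s=0}^{t-1}\rho^{t-1-s}\beta^{r(s)}.\tag{2}$$
*Moreover, $\mathbb E[e_t^{\mathrm c}]\to0$ and $\limsup_t\mathbb E[e_t^{\mathrm m}]\le\eta\sigma^2/\mu$.*

Appendix A.3 gives the proof. The range of $\eta$ is the original one, since $\mu/L^2\le1/L$. The original bound has $4N^2$ where (2) has $N^2$.

**Theorem 4.4 (Permanent Recovery and Diminishing Learning Rate).** *Under the standing conditions, let $T_{\mathrm{exact}}:=\inf\{T:\mathcal E_t\text{ holds for all }t\ge T\}$. Then $\Pr(T_{\mathrm{exact}}\le Hr_\delta)\ge1-\delta$ for every $\delta\in(0,1)$. If $\eta_t=c_\eta/(t+t_0)$ with $\mu c_\eta\ge1$ and $t_0\ge c_\eta L^2/\mu$, then also $\mathbb E[e_t^{\mathrm m}]\to0$.*

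Appendix A.4 gives the proof. The original probe count for permanent recovery has an extra factor $1/(1-\beta)$ inside the logarithm. Theorem 4.4 shows that the count for a single round already suffices.

## 5 CONCLUSION

Once the mean response distances are separated, cluster recovery for `PCR-CFL` follows from one bet per pair and a rank count. This argument keeps the hypotheses and the exponent of the original theorem, and the only tail inequality it invokes is Markov's. It also gives permanent recovery with the same number of probes.

## A TECHNICAL RESULTS

### A.1 Intermediate Results

**Lemma A.1 (One projected step).** *Let $f$ satisfy Assumptions 3.1 and 3.2, with minimizer $\boldsymbol w^\star$ over $\mathcal W$. Fix $\boldsymbol w\in\mathcal W$ and $0<\gamma\le\mu/L^2$. If $\mathbb E\mathbf g=\nabla f(\boldsymbol w)$ and $\mathbb E\|\mathbf g-\nabla f(\boldsymbol w)\|^2\le s^2$, then*
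$$\mathbb E\|\Pi_{\mathcal W}(\boldsymbol w-\gamma\mathbf g)-\boldsymbol w^\star\|^2\le(1-\mu\gamma)\|\boldsymbol w-\boldsymbol w^\star\|^2+\gamma^2s^2.$$

*Proof.* Put $\boldsymbol x:=\boldsymbol w-\boldsymbol w^\star$ and $\boldsymbol y:=\nabla f(\boldsymbol w)-\nabla f(\boldsymbol w^\star)$. The assumptions give $\|\boldsymbol y\|\le L\|\boldsymbol x\|$ and $\langle\boldsymbol x,\boldsymbol y\rangle\ge\mu\|\boldsymbol x\|^2$. First-order optimality gives $\boldsymbol w^\star=\Pi_{\mathcal W}(\boldsymbol w^\star-\gamma\nabla f(\boldsymbol w^\star))$. Projection is nonexpansive and the noise has mean zero, so the left side is at most
$$\|\boldsymbol x-\gamma\boldsymbol y\|^2+\gamma^2s^2\le(1-2\mu\gamma+L^2\gamma^2)\|\boldsymbol x\|^2+\gamma^2s^2.$$
Finally, $L^2\gamma^2\le\mu\gamma$. □

**Lemma A.2 (A correct graph gives the correct partition).** *If no pair is misjudged at probe $r$, then $\mathcal E_{t_r}$ holds.*

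*Proof.* For a client $i$ in a true cluster $C$ of size $n\ge2$,
$$(\boldsymbol L_r\boldsymbol x)_i=x_i-\frac1{n-1}\sum_{j\in C\setminus\{i\}}x_j.$$
Thus $\boldsymbol L_r$ annihilates the vectors that are constant on each cluster. It multiplies each zero-sum vector supported on $C$ by $n/(n-1)\in(1,2]$. Vectors of these two kinds span $\mathbb R^N$, so the spectrum consists of $K^\star$ zeros and $N-K^\star\ge1$ numbers in $(1,2]$. Only the gap at $K^\star$ exceeds one, and hence $K_{t_r}=K^\star$.

The columns of $\boldsymbol V$ lie in the kernel, so the clients of each cluster share a row. Since $\boldsymbol V$ has rank $K^\star$, these $K^\star$ rows are linearly independent and remain distinct after normalization. Therefore $\boldsymbol v_i=\boldsymbol v_j$ exactly when $z_i^\star=z_j^\star$. Each new representative then comes from an unrepresented cluster, so each cluster gets exactly one. Every client is at distance zero from its own cluster's representative and from no other. □

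### A.2 Proof of Theorem 4.2

By Lemma A.2 and a union bound, (1) follows once we show that a fixed pair $i\ne j$ is misjudged at probe $r$ with probability at most $\beta^r$.

Let $D:=\|\boldsymbol w_i^\star-\boldsymbol w_j^\star\|\le R$. Definition 4.1 gives $D\le2\epsilon$ if $z_i^\star=z_j^\star$, and $D\ge\Delta-2\epsilon>h$ otherwise. If $h>R$, the pair must lie in one cluster, and $d_{i,j}(r)\le R^2<h^2$ rules out an error. So assume $h\le R$, and set
$$X_u:=\frac{\|\widetilde{\boldsymbol\phi}_i^u-\widetilde{\boldsymbol\phi}_j^u\|^2}{R^2},\qquad q:=\frac{h^2}{R^2},\qquad m:=\frac1{R^2}\begin{cases}(2\epsilon+2r_{\mathrm p})^2,&z_i^\star=z_j^\star,\\(\Delta-2\epsilon-2r_{\mathrm p})^2,&z_i^\star\ne z_j^\star.\end{cases}$$
Then $X_u\in[0,1]$ and $|q-m|\ge\kappa_h/R^2$. We have $0<m<q\le1$ in the first case and $0<q<m<1$ in the second. Write $\bar X_r:=\frac1r\sum_{u\le r}X_u$. In both cases,
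$$\text{the pair is misjudged at probe }r\ \Longrightarrow\ (q-m)(\bar X_r-q)\ge0.\tag{3}$$

**One probe.** Let $\mathbb E_u$ denote expectation given everything that precedes the samples of probe $u$. Let $y_e$ be the $\mathbb E_u$-mean squared distance between a client's iterate and its minimizer after $e$ steps of this probe. A minibatch gradient has variance at most $\sigma^2/B$, so Lemma A.1 gives
$$y_{e+1}\le(1-\mu\alpha)y_e+\alpha^2\sigma^2/B.$$
Since $y_0\le R^2$ and $0<\mu\alpha\le1$, we get $y_E\le(1-\mu\alpha)^ER^2+\alpha\sigma^2/(B\mu)\le r_{\mathrm p}^2$. This holds for both clients, so the triangle inequality in $L^2$ gives $|R\sqrt{\mathbb E_uX_u}-D|\le2r_{\mathrm p}$. By the bounds on $D$, in both cases
$$(q-m)(\mathbb E_uX_u-m)\le0.\tag{4}$$

**The bet.** Put $a:=q/m$ and $b:=(1-q)/(1-m)$, and define
$$\psi(x):=ax+b(1-x)=1+\frac{(q-m)(x-m)}{m(1-m)},\qquad M_r:=\prod_{u=1}^r\psi(X_u).$$
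The first formula for $\psi$ shows that the factors are nonnegative. The second, with (4), shows that $\mathbb E_u\psi(X_u)\le1$. Taking conditional expectations from the last factor to the first gives $\mathbb EM_r\le1$.

The weighted AM–GM inequality gives $\psi(x)\ge a^xb^{1-x}$ on $[0,1]$, where $0^0:=1$. Also, $a-b$ has the sign of $q-m$. By (3), a pair that is misjudged at probe $r$ therefore satisfies
$$M_r\ge\big(a^{\bar X_r}b^{1-\bar X_r}\big)^r\ge\big(a^qb^{1-q}\big)^r\ge\beta^{-r}.\tag{5}$$
The last step is the binary Pinsker inequality, which follows from $s(1-s)\le1/4$:
$$\log\big(a^qb^{1-q}\big)=\int_m^q\Big(\frac qs-\frac{1-q}{1-s}\Big)\,ds=\int_m^q\frac{q-s}{s(1-s)}\,ds\ge2(q-m)^2\ge\frac{2\kappa_h^2}{R^4}.\tag{6}$$
Markov's inequality gives $\Pr(M_r\ge\beta^{-r})\le\beta^r$, which proves (1).

Finally, the partition at a round $t\ge Hr_\delta$ is the one computed at probe $r(t)\ge r_\delta$, and $\binom N2\beta^{r_\delta}\le\delta$. □

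**Remark.** Both $m$ and $q$ are below $\Delta^2/R^2$, so we may use $s(1-s)\le\Delta^2/R^2$ in (6) instead. The exponent $2\kappa_h^2/R^4$ then becomes $\kappa_h^2/(2R^2\Delta^2)$, which is larger whenever $\Delta<R/2$.

### A.3 Proof of Theorem 4.3

Theorem 4.2 gives $\Pr(\mathcal E_t^c)\le\binom N2\beta^{r(t)}$ for $t\ge H$, and this bound is trivial for $t<H$. Since $e_t^{\mathrm c}\le\mathbf 1\{\mathcal E_t^c\}$, the claims about the clustering error follow.

On $\mathcal E_t\cap\mathcal E_{t+1}$, the models of round $t+1$ are the updated models up to relabeling. All models lie in $\mathcal W$, so $e_{t+1}^{\mathrm m}\le R^2$ always. Hence
$$e_{t+1}^{\mathrm m}\le\mathbf 1\{\mathcal E_t\}\sum_kP_k\|\widetilde{\boldsymbol\theta}_{\pi_t(k)}^{t+1}-\boldsymbol\theta_k^\star\|^2+R^2\,\mathbf 1\{\mathcal E_t^c\cup\mathcal E_{t+1}^c\}.$$
Condition on the history before the training samples of round $t$, which determines $\mathcal E_t$. On $\mathcal E_t$, the vector $\mathbf g_{\pi_t(k)}^t$ is an unbiased gradient of $F_k$. Its variance is at most $\sigma^2$, by convexity of the squared norm. Each $F_k$ inherits Assumptions 3.1 and 3.2. Writing $x_t:=\mathbb E[e_t^{\mathrm m}]$, we obtain from Lemma A.1, for any $0<\eta_t\le\mu/L^2$,
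$$x_{t+1}\le(1-\mu\eta_t)x_t+\eta_t^2\sigma^2+N^2R^2\beta^{r(t)}.\tag{7}$$
For $\eta_t=\eta$, iterating from $x_0\le R^2$ gives (2). By (7), the finite number $\bar x:=\limsup_tx_t$ satisfies $\bar x\le\rho\bar x+\eta^2\sigma^2$. Thus $\bar x\le\eta\sigma^2/\mu$. □

### A.4 Proof of Theorem 4.4

Fix $r\ge1$ and a pair of clients. As in Appendix A.2, we may assume $h\le R$. Let $\tau$ be the first probe from $r$ onward at which the pair is misjudged, with $\tau=\infty$ if there is none.

Replace every factor $\psi(X_u)$ with $u>\tau$ by $1$. Whether $u>\tau$ is known before probe $u$, so each factor still has conditional mean at most one. Hence $\mathbb EM_{\min\{\tau,n\}}\le1$ for every $n$. On $\{\tau\le n\}$, (5) gives $M_\tau\ge\beta^{-\tau}\ge\beta^{-r}$, so $\Pr(\tau\le n)\le\beta^r$. Letting $n\to\infty$, summing over pairs, and applying Lemma A.2 gives
$$\Pr(T_{\mathrm{exact}}>Hr)\le\binom N2\beta^r.$$
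Taking $r=r_\delta$ proves the first claim.

For the second claim, the condition on $t_0$ makes (7) applicable. Multiply it by $t+t_0$ and use $\mu c_\eta\ge1$:
$$(t+t_0)x_{t+1}\le(t+t_0-1)x_t+\frac{c_\eta^2\sigma^2}{t+t_0}+N^2R^2(t+t_0)\beta^{r(t)}.$$
The last term is summable in $t$. Summing over $t<T$ gives $(T+t_0-1)x_T=O(\log T)$, and therefore $x_T\to0$. □
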